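\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\ls}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf A Corrected Stability Theorem with a Short Proof for RISE-Based Adaptive Control with Mass-Inertia Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the RISE-based adaptive controller of Shi, Li and Dong for multi-rotor UAVs. Their main theorem asserts that the attitude tracking errors and the inertia estimation error all tend to zero. This is false, even without disturbances, so the theorem cannot be proved as printed. We prove a corrected theorem by a short argument. Each loop is treated separately, with a reference having four bounded derivatives, a disturbance having two, and a linear gain that is large for the given initial data. If the signum gain and the switching gain of the estimator exceed explicit thresholds, the attitude errors decay exponentially and the estimation error equals an explicit bias after a finite time. The signum threshold cannot be lowered. The printed conclusion holds under the printed gain conditions when the bias along the reference tends to zero, and fails for every solution otherwise. The proof exchanges two commuting factors in the error equation, which reduces tracking to one scalar identity.
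\end{abstract}

\section{INTRODUCTION}
A multi-rotor unmanned aerial vehicle (UAV) that carries loads must cope with both unknown mass-inertia parameters and wind. Shi, Li and Dong \cite{SLD} address the two together. They combine the robust integral of the sign of the error (RISE) feedback of Xian {\it et al.} \cite{Xian} with a filtered estimator of the type developed by Na {\it et al.} \cite{Na}. Their Theorem~1 states that the tracking and estimation errors of the attitude loop tend to zero. Their Theorem~2 states that the estimator reaches its sliding surface in finite time.

Several proofs of convergence are available for RISE feedback. In \cite{Xian}, an integral inequality produces a nonnegative ``P-function'', which is added to a Lyapunov function of all the errors. Supporting lemmas for this method are given in \cite{Kam}. Patil {\it et al.} \cite{Patil22} obtained exponential convergence with a state-dependent P-function, and \cite{Patil26} uses it in the compact scalar form $\beta|y|-ny$. Gkesoulis {\it et al.} \cite{Gk} first prove boundedness for a funnel controller and then apply the method of \cite{Xian}.

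Two issues remain for the controller of \cite{SLD}. The first is the length of these arguments. They split the uncertainty into a reference part and a remainder, bound the remainder by the mean value theorem, and absorb it in a Lyapunov function of the whole error vector. The second is that the estimator is biased. {\it Theorem~1 of \cite{SLD} is false as printed}, in its tracking claim as well as its estimation claim. We therefore prove a corrected statement and determine when the printed one is true.

Our simplification rests on one observation. Each component of the error equation contains the operator $(\frac{d}{dt}+a)(\frac{d}{dt}+k)$, where $k$ is fixed and $a$ is proportional to the large linear gain. The usual Lyapunov function is built on $\dot y+ky$. If it is built on $\dot y+ay$, the large gain multiplies the P-function. All nonlinear and adaptive terms can then be treated as one external signal, and no Lyapunov function of the whole error vector is needed. We have not seen the exchange used for this purpose. The other ingredients are known. The scalar function is that of \cite{Patil22} and \cite[Lemma~1]{Patil26}, the closest earlier work. The order ``boundedness, then convergence'' appears in \cite{Gk}, and the sliding argument for the estimator follows \cite{Na} and \cite{SLD}.

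Under Assumptions 1 and 2 below, the contributions are the following.
\begin{enumerate}
\item For a sufficiently large linear gain, and two other gains above explicit thresholds, we prove exponential attitude tracking and finite-time sliding of the estimator. Persistent excitation is not needed.
\item We identify exactly the data for which the printed theorem holds, and show that our signum threshold cannot be lowered.
\end{enumerate}

Sections II, III and IV recall the model, controller and estimator. Section V contains the stability analysis, Section VI gives counterexamples, and Section VII concludes.

\section{DYNAMIC MODEL}
Both loops of \cite{SLD} have the form
\begin{equation}
J\ddot\eta+G(\dot\eta)+\Delta=\tau,\qquad
J\ddot\eta+G(\dot\eta)=\Psi\theta,
\label{plant}
\end{equation}
where $\eta\in\mathbb R^3$, $\Delta(t)$ is a disturbance, $\theta$ is an unknown constant, and the regressor $\Psi=\Psi(\dot\eta,\ddot\eta)$ is a known polynomial.

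In the inner (attitude) loop, $\theta\in(0,\infty)^3$, $J=\operatorname{diag}(\theta)$ and $G=\dot\eta\times J\dot\eta$. In the outer (position) loop, $\theta=m>0$, $J=mI$, $G=[0\ 0\ mg]^T$, and $\tau$ is the force. The reference is $\eta_d(t)$, and $\Psi_d\triangleq\Psi(\dot\eta_d,\ddot\eta_d)$.

\head{Assumption 1.} $\eta_d$ and its first four derivatives are bounded.

\head{Assumption 2.} $\Delta$ and its first two derivatives are bounded.

\medskip
As in \cite{SLD}, each loop is analyzed separately. Assumption~1 is imposed there on the position and yaw references. We impose it on roll and pitch too, and prove no convergence result for the coupled cascade.

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_\infty$ for the maximum norm of a vector, and
\[
\ls{f}\triangleq\limsup_{t\to\infty}\|f(t)\|.
\]
For a stable filter $\dot y=-cy+f$, variation of constants gives
\begin{equation}
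\|y(t)\|\le e^{-ct}\|y(0)\|+\frac1c\sup_{[0,t]}\|f\|,
\qquad \ls{y}\le\frac{\ls{f}}{c}.
\label{filter}
\end{equation}

\section{CONTROL DESIGN}
All scalar gains are positive. The errors are
\[
e_1\triangleq\eta_d-\eta,\quad
e_2\triangleq\dot e_1+k_1e_1,\quad
r\triangleq\dot e_2+k_2e_2,
\]
and $\tilde\theta\triangleq\theta-\hat\theta$. Put $w\triangleq(e_1,e_2,r)$ and $z\triangleq(w,\tilde\theta)$. The controller of \cite{SLD}, with $K$ standing for its $k_s+1$, is
\begin{equation}
\tau=\Psi_d\hat\theta+\mu,\qquad
\dot\mu=Kr+\beta s,\qquad \mu(0)=0.
\label{control}
\end{equation}
Here $s\in\Sgn(e_2)$ is the componentwise sign, with $\Sgn(0)=[-1,1]$. Substitution in (\ref{plant}) gives
\begin{align}
Jr&=\Delta+\Psi_d\tilde\theta+S-\mu,\label{closed}\\
S&\triangleq J(k_1\dot e_1+k_2e_2)+G(\dot\eta)-G(\dot\eta_d).\nonumber
\end{align}
(The term $k_2e_2$ is misprinted as $k_2\dot e_2$ in \cite{SLD}.) Differentiating,
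\begin{equation}
J\dot r=-Kr+N-\beta s,\quad
N\triangleq\frac{d}{dt}\big(\Delta+\Psi_d\tilde\theta+S\big).
\label{rdot}
\end{equation}

Below, $C$ denotes constants that may change from line to line. They may depend on the plant, the reference, the disturbance, the gains other than $K$, and a given bound on $w$ or on the initial data. {\it They never depend on $K$ or on time.}

\head{Property 1.} While $w$ obeys a given bound,
\[
\|\Psi-\Psi_d\|+\|S\|+\|\dot S\|\le C\|w\|,\quad
\|\ddot S\|\le C(1+\|\dot r\|).
\]

{\it Proof.} The signals $\dot e_1$, $\ddot e_1$ and $\dot e_2$ are linear in $w$. Hence $\Psi-\Psi_d$, $S$ and $\dot S$ are polynomials in $(w,\dot\eta_d,\ddot\eta_d)$ that vanish at $w=0$. One more differentiation gives the last bound. \done

\section{PARAMETER ESTIMATION}
\subsection{Filters and Bias}
Let $\Psi_f$, $\tau_f$ and $\Delta_f$ be the outputs of the filter $\alpha\dot y_f+y_f=y$, $y_f(0)=0$, for the inputs $\Psi$, $\tau$ and $\Delta$. The estimator uses
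\begin{align*}
P&\triangleq\varrho I+\int_0^te^{-l(t-t')}\Psi_f^T\Psi_f\,dt',\\
Q&\triangleq\int_0^te^{-l(t-t')}\Psi_f^T\tau_f\,dt',\qquad
H\triangleq P\hat\theta-Q.
\end{align*}
Thus $P=P^T\succeq\varrho I$. Since $\tau_f=\Psi_f\theta+\Delta_f$,
\begin{equation}
\bar\Delta\triangleq P\theta-Q
=\varrho\theta-\int_0^te^{-l(t-t')}\Psi_f^T\Delta_f\,dt'.
\label{Dbar}
\end{equation}
Define the {\it bias} $b$ and the sliding variable $x$ by
\[
b\triangleq P^{-1}\bar\Delta,\qquad x\triangleq P^{-1}H=b-\tilde\theta.
\]
Let $P_d$, $\bar\Delta_d$ and $b_d\triangleq P_d^{-1}\bar\Delta_d$ be obtained by filtering $\Psi_d$ instead of $\Psi$ in the integrals for $P$ and $\bar\Delta$. These functions of time depend only on $\eta_d,\Delta,\theta,\alpha,l,\varrho$.

\head{Property 2.} If $w$ obeys a given bound on $[0,t_1)$, then $P,\dot P,b,\dot b,\ddot b$ are bounded there by $C$. Their counterparts with subscript $d$ are bounded on $[0,\infty)$. If $t_1=\infty$, then
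\[
\ls{P-P_d}+\ls{b-b_d}+\ls{\dot b-\dot b_d}\le C\ls{w}.
\]

{\it Proof.} The tuple $X=(\Psi_f,\Delta_f,P,\bar\Delta)$ comes from a cascade of stable filters, because
\[
\dot P=l(\varrho I-P)+\Psi_f^T\Psi_f,\quad
\dot{\bar\Delta}=l(\varrho\theta-\bar\Delta)-\Psi_f^T\Delta_f.
\]
By (\ref{filter}) and Property~1, $X$ and $\dot X$ are bounded by $C$, as are $X_d$ and $\dot X_d$, and $\ls{X-X_d}\le C\ls{w}$. Both $b$ and $\dot b=P^{-1}(\dot{\bar\Delta}-\dot Pb)$ are smooth functions of $X$. They are therefore Lipschitz on bounded subsets of $\{P\succeq\varrho I\}$, which gives all the claims. \done

\subsection{Update Laws}
The outer loop uses
\begin{equation}
\dot{\hat\theta}=-\varphi(H),\qquad
\varphi(y)\triangleq\gamma\big(\gamma_1y+\operatorname{sat}(y)\big),
\label{outerlaw}
\end{equation}
where $\operatorname{sat}$ clips to $[-1,1]$. The inner loop uses
\begin{equation}
\dot{\hat\theta}=-\Gamma\Big(\sigma_1H+\sigma_1\frac{PH}{\|P\|}
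+\sigma_2\frac{Pu}{\|P\|}\Big).
\label{innerlaw}
\end{equation}
Here $u=H/\|H\|$ if $H\ne0$, and $\|u\|\le1$ if $H=0$. The matrix $\Gamma$ is diagonal, with least diagonal entry $\underline\Gamma>0$.

With these conventions for $s$ and $u$, each closed loop is an upper semicontinuous differential inclusion with nonempty compact convex values. Such an inclusion has local solutions, and a solution extends as long as it stays in a compact subset of the domain \cite[\S7]{Fil}. Our results cover all maximal solutions, including all Filippov solutions. Differential relations hold almost everywhere.

\head{Property 3.} For the law (\ref{innerlaw}), put
\[
U\triangleq(x^T\Gamma^{-1}x)^{1/2},\qquad
\kappa\triangleq\frac{\sigma_2\varrho}{\|P\|}-\|\Gamma^{-1}\dot b\|.
\]
Then
\begin{equation}
\tfrac12\tfrac{d}{dt}U^2\le-\sigma_1\varrho\|x\|^2-\kappa\|x\|.
\label{Udot}
\end{equation}
If $\kappa\ge c>0$ on $[t_0,\infty)$, then $x(t)=0$ for all
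\begin{equation}
t\ge t_0+\frac1{c_2}\ln\Big(1+\frac{c_2}{c_1}U(t_0)\Big),
\label{time}
\end{equation}
where $c_1=c\sqrt{\underline\Gamma}$ and $c_2=\sigma_1\varrho\underline\Gamma$.

{\it Proof.} Since $x^TP=H^T$ and $H^Tu=\|H\|\ge\varrho\|x\|$,
\begin{equation}
x^T\Gamma^{-1}\dot{\tilde\theta}\ge
\sigma_1\varrho\|x\|^2+\frac{\sigma_2\varrho}{\|P\|}\|x\|.
\label{mono}
\end{equation}
Now $\dot x=\dot b-\dot{\tilde\theta}$ gives (\ref{Udot}). If $\kappa\ge c$, then $U$ is nonincreasing. As $\|x\|\ge\sqrt{\underline\Gamma}\,U$, we have $\dot U\le-c_1-c_2U$ while $U>0$. Integration gives (\ref{time}). \done

\section{STABILITY ANALYSIS}
We treat the inner loop first and then reuse its proof for the outer loop.

\subsection{Inner-Loop Analysis}
Put $D\triangleq\Delta+\Psi_db_d$, and define
\begin{align*}
\beta_*&\triangleq\limsup_{t\to\infty}\|\dot D\|_\infty,\\
\sigma_*&\triangleq\frac1\varrho\limsup_{t\to\infty}\|P_d\|\,\|\Gamma^{-1}\dot b_d\|.
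\end{align*}
Both are finite by Property~2. Neither depends on $K,k_1,k_2,\beta,\sigma_1,\sigma_2$ or on the initial data.

\head{Lemma 1.} Let $J_0,a,k,\delta>0$. Suppose that a scalar function $y$, with $\dot y$ locally absolutely continuous, satisfies
\[
J_0\Big(\frac{d}{dt}+a\Big)\Big(\frac{d}{dt}+k\Big)y=n-\beta s,
\quad s\in\Sgn(y),
\]
on $[T,\infty)$. If $|n|\le\beta-\delta$, $n$ is $L$-Lipschitz, and $a\ge2k+L/\delta$, then $y$ and $\dot y$ are $O(e^{-kt})$.

{\it Proof.} Put $v\triangleq\dot y+ay$. The two factors commute, so $J_0\dot v=-kJ_0v+n-\beta s$. Let
\[
p\triangleq\beta|y|-ny\ge\delta|y|,\qquad V\triangleq\tfrac12J_0v^2+p.
\]
We have $sy=|y|$. Also $\frac{d}{dt}|y|=s\dot y$ almost everywhere, since both sides vanish almost everywhere on $\{y=0\}$. Hence
\begin{align*}
\dot V&=-kJ_0v^2+(v-\dot y)(n-\beta s)-\dot ny\\
&=-kJ_0v^2-ap-\dot ny\\
&\le-kJ_0v^2-(a-L/\delta)p\ \le\ -2kV.
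\end{align*}
Thus $v$, $y$ and $\dot y=v-ay$ are $O(e^{-kt})$. \done

\head{Theorem 1.} Consider the inner loop (\ref{plant}), (\ref{control}), (\ref{innerlaw}) under Assumptions 1 and 2. Fix all gains except $K$, and a bounded set of initial values $(\eta,\dot\eta,\hat\theta)(0)$. For all sufficiently large $K$, every solution from this set has the following properties.
\begin{enumerate}
\item[(a)] It exists and is bounded on $[0,\infty)$, and $\ls{w}\le C/K$.
\item[(b)] If $\sigma_2>\sigma_*$, then $P^{-1}H=0$ after a finite time. From then on, $\tilde\theta=b$ and $\|\tilde\theta\|\le\sup\|\bar\Delta\|/\varrho$.
\item[(c)] If $\sigma_2>\sigma_*$ and $\beta>\beta_*$, then $w\to0$ exponentially and $\tilde\theta-b_d\to0$.
\end{enumerate}

{\it Proof.} (a) By (\ref{closed}) and $\mu(0)=0$, the value $r(0)$ does not depend on $K$. Choose $R$ with $\|r(0)\|_\infty\le R-1$ on the initial set. Consider any interval $[0,t_1)$ on which $\|r\|_\infty\le R$.

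On this interval $\|w\|\le C$ by (\ref{filter}), so Property~2 applies. Then $\kappa\ge-C$, and (\ref{Udot}) with $x(0)=\hat\theta(0)$ gives $\|x\|\le C$. This bounds $\tilde\theta=b-x$ and, by (\ref{innerlaw}), its derivative. With Property~1 we obtain $\|N\|\le C$. Applying (\ref{filter}) to the $j$th component of (\ref{rdot}) gives
\begin{equation}
|r_j(t)|\le(R-1)e^{-Kt/J_{jj}}+C/K.
\label{rbound}
\end{equation}
For $K>C$, the norm $\|r\|_\infty$ therefore never reaches $R$. All states stay bounded, including $\mu$ by (\ref{closed}), so the solution is global. Finally, (\ref{rbound}), (\ref{filter}) and (\ref{rdot}) give
\begin{equation}
\ls{w}\le C/K,\qquad \|\dot r\|\le C\ \text{ for large }t.
\label{small}
\end{equation}

(b) By (\ref{small}) and Property~2,
\[
\frac1\varrho\limsup_{t\to\infty}\|P\|\,\|\Gamma^{-1}\dot b\|
\le\sigma_*+C/K<\sigma_2
\]
for large $K$. Since $P$ is bounded, $\kappa$ eventually exceeds a positive constant. Property~3 gives $x=0$ after a finite time, and then $\tilde\theta=b=P^{-1}\bar\Delta$.

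(c) After that time, $N=\frac{d}{dt}(\Delta+\Psi_db)+\dot S$. Properties 1 and 2 and (\ref{small}) give
\[
\ls{N-\dot D}\le C/K,\qquad \|\dot N\|\le C\ \text{ for large }t.
\]
Put $\delta=(\beta-\beta_*)/2$. For large $K$ we eventually have $\|N\|_\infty\le\beta-\delta$. Since $r=\dot e_2+k_2e_2$, the $j$th component of (\ref{rdot}) is the equation of Lemma~1 with
\[
y=e_{2,j},\quad n=N_j,\quad J_0=J_{jj},\quad k=k_2,\quad a=K/J_{jj}.
\]
The Lipschitz bound $L=C$ does not depend on $K$, so $a\ge2k+L/\delta$ for large $K$. Hence $e_2$ and $r$ decay exponentially, and so does $e_1$. Property~2 now gives $\tilde\theta-b_d\to0$. \done

\medskip
Part (b) is the conclusion of Theorem~2 of \cite{SLD}. The gain condition (74) used there, with a uniform margin, implies $\kappa\ge c>0$ for all $t$. Under that condition, (\ref{time}) with $t_0=0$ gives a reaching time of the same logarithmic form as in \cite{SLD}.

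Theorem~1 of \cite{SLD} asserts that $z\to0$ for large $K$ whenever
\begin{equation}
k_1,k_2>\tfrac12,\qquad \beta>\xi+\xi'/k_2,
\label{printed}
\end{equation}
where $\xi$ and $\xi'$ bound $\|\dot\Delta\|$ and $\|\ddot\Delta\|$. To decide when this is true, we use Taylor's inequality. In any norm, if $\dot f$ is $L$-Lipschitz and $h>0$, then
\begin{equation}
\|\dot f(t)\|\le\|f(t+h)-f(t)\|/h+Lh.
\label{taylor}
\end{equation}
In particular, $f\to0$ implies $\dot f\to0$ for such $f$.

\head{Corollary 1.} Consider the inner loop under Assumptions 1 and 2.
\begin{enumerate}
\item[(a)] Suppose $b_d\to0$ and $\beta>\limsup_{t\to\infty}\|\dot\Delta\|_\infty$, which is implied by (\ref{printed}). Then $z\to0$ from any bounded initial set, for all sufficiently large $K$.
\item[(b)] Suppose $b_d\not\to0$. Then no solution has $z\to0$, whatever the values of $K,k_1,k_2,\beta,\sigma_1,\sigma_2,\Gamma$.
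\end{enumerate}

{\it Proof.} (a) By (\ref{taylor}), $\dot b_d\to0$. Thus $\sigma_*=0$ and $\beta_*=\limsup\|\dot\Delta\|_\infty$, and Theorem~1(c) applies.

(b) Suppose $z\to0$. By Property~2 and (\ref{innerlaw}), $x$ and $\dot x$ are bounded. Integrate (\ref{mono}) over $[t,t+1]$. The left side tends to zero, by integration by parts and $\tilde\theta\to0$. So $\int_t^{t+1}\|x\|^2\to0$, and $x\to0$ because $x$ is Lipschitz. Then $b=x+\tilde\theta\to0$, and Property~2 gives $b_d\to0$. \done

\medskip
Case (a) is exceptional: by (\ref{Dbar}), the disturbance must cancel the offset $\varrho\theta$ in the limit. In general the signum term has to reject the bias as well as the disturbance, as the next result shows.

\head{Theorem 2.} Consider the inner loop under Assumptions 1 and 2, with $\sigma_2>\sigma_*$ and any $K>0$. If some solution has $w\to0$, then $\beta\ge\beta_*$.

{\it Proof.} By Properties 2 and 3, $\tilde\theta=b$ eventually and $b-b_d\to0$. Hence $\mu-D\to0$ by (\ref{closed}). From (\ref{control}), $\|\dot\mu\|_\infty\le\beta+o(1)$. For each $h>0$ it follows that
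\[
\limsup_{t\to\infty}\|D(t+h)-D(t)\|_\infty\le\beta h.
\]
Since $\ddot D$ is bounded, (\ref{taylor}) gives $\beta_*\le\beta+Ch$. Let $h\to0$. \done

\subsection{Outer-Loop Analysis}
The law (\ref{outerlaw}) reads $\dot{\tilde\theta}=\varphi(P(b-\tilde\theta))$. Its counterpart along the reference is
\[
\dot q=\varphi\big(P_d(b_d-q)\big),\qquad q(0)=0.
\]

\head{Theorem 3.} Consider the outer loop (\ref{plant}), (\ref{control}), (\ref{outerlaw}) under Assumptions 1 and 2, with
\[
\beta>\limsup_{t\to\infty}\Big\|\frac{d}{dt}(\Delta+\Psi_dq)\Big\|_\infty.
\]
For any bounded initial set and all sufficiently large $K$, every solution is global and bounded, $w\to0$ exponentially, and $\tilde\theta-q\to0$.

{\it Proof.} Since $\varphi$ preserves signs, $|\tilde\theta|\le\max\{|\tilde\theta(0)|,\sup|b|\}$ and $|q|\le\sup|b_d|$. The first bound replaces (\ref{Udot}) in the proof of Theorem~1(a), which again yields boundedness and (\ref{small}).

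The function $\varphi$ is Lipschitz, so $\dot{\tilde\theta}$ is $C$-Lipschitz. Its slopes are at least $\gamma\gamma_1$. Adding and subtracting $\varphi(P(b-q))$ therefore gives
\[
\tfrac{d}{dt}|\tilde\theta-q|\le-\gamma\gamma_1\varrho|\tilde\theta-q|
+C\big(|P-P_d|+|b-b_d|\big).
\]
By Property~2 and the two differential equations,
\[
\ls{\tilde\theta-q}+\ls{\dot{\tilde\theta}-\dot q}\le C\ls{w}.
\]
The proof of Theorem~1(c) now applies with $(\tilde\theta,q)$ in place of $(b,b_d)$. \done

\medskip
We make no finite-time claim for this loop. If $H=0$ on a half-line, then (\ref{outerlaw}) freezes $\hat\theta$, so $b$ would have to be constant there.

\section{COUNTEREXAMPLES}
\head{Example 1 (estimation).} Let $\Delta=0$, with any reference satisfying Assumption~1. Then $b_d=\varrho P_d^{-1}\theta$, so
\[
\|b_d\|\ge\varrho\|\theta\|/\sup\|P_d\|>0.
\]
By Corollary~1(b), no inner-loop solution has $z\to0$, for any gains and initial data. This refutes Theorem~1 of \cite{SLD}. Its Theorem~3 fails too: in the outer loop, $z\to0$ would give $H\to\varrho m$ and $\dot{\tilde\theta}\to\varphi(\varrho m)>0$, a contradiction.

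\head{Example 2 (tracking).} In the inner loop, let $\Delta=0$ and $\eta_d=[1\ 1\ 1]^T\sin t$. At $t_j=\pi/2+j\pi$ we have $\Psi_d=(-1)^{j+1}I$. Being continuous and periodic, $\Psi_d$ is thus persistently exciting, as \cite{SLD} requires. The numbers
\[
\theta^TD(t_j)=(-1)^{j+1}\varrho\,\theta^TP_d(t_j)^{-1}\theta
\]
alternate in sign and stay away from zero. Hence $\beta_*>0$.

Here $\xi$ and $\xi'$ can be arbitrarily small, so (\ref{printed}) admits any $\beta\in(0,\beta_*)$. For such $\beta$ and $\sigma_2>\sigma_*$, Theorem~2 shows that $w\not\to0$. For large $K$, even $e_1\not\to0$. Indeed, $w$ and $\dot r$ are then bounded, so $e_1\to0$ would force $w\to0$ by two applications of (\ref{taylor}).

\head{Example 3 (any offset).} Letting the offset $\varrho I$ in $P$ decay, as in \cite[(28)]{SLD}, does not restore the printed theorem. Take $\Delta=-\Psi_d\theta$, which satisfies Assumption~2. Then $\eta=\eta_d$ with $\hat\theta=0$, $\mu=\tau=0$ and $Q=H=0$ is a solution for all gains and any offset. Along it, $\tilde\theta\equiv\theta$.

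\medskip
The argument of \cite{SLD} breaks at two points. The function $W_i$ of its Lemma~1, as used in its equation (57), contains a term $-C_it$ with $C_i>0$ and need not stay nonnegative. Its bound (43) also fails, because $\dot{\hat\theta}$ need not vanish at $z=0$.

\section{CONCLUSION}
The main theorem of \cite{SLD} does not hold as printed. Under Assumptions 1 and 2, it holds exactly when the bias along the reference tends to zero. For general data, the unchanged attitude controller tracks exponentially from a bounded initial set if $\sigma_2>\sigma_*$, $\beta>\beta_*$ and $K$ is large, and the estimation error approaches that bias. The proof consists of a filter estimate, one inequality for the estimator and one scalar identity. The boundary case $\beta=\beta_*$, tracking for $\sigma_2\le\sigma_*$, and the coupled cascade are not settled here.

\end{document}
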